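# Consensus Monte Carlo with I.I.D. Subsets Is Exact Only for Gaussian Local Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus Monte Carlo approximates a product of local posteriors by averaging samples drawn from them. It is exact when the local posteriors are Gaussian. In this paper, we prove a converse. For any dimension $d$ and any $m\ge2$, the mean of $m$ independent draws from a density $f$ on $\mathbb R^d$ has density proportional to $f^m$ only if $f$ is Gaussian. No smoothness, moment or log-concavity condition is needed. It follows that, for any Bayesian model with proper local posteriors and i.i.d. data subsets, consensus Monte Carlo is almost surely exact only if the local posteriors are almost surely Gaussian. For fixed $d$ and $m$, and under a tightness condition, asymptotic exactness likewise forces asymptotic normality. Two examples mark the limits of these results. The converse fails for a single pair of different local posteriors, and for $d\ge2$ no power of the consensus error bounds the distance to the Gaussian family.

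## 1 INTRODUCTION

Divide-and-conquer Bayesian inference splits the data into subsets, samples a local posterior on each, and combines the samples. The basic combination rule is the weighted average used in *consensus Monte Carlo* (CMC) by Scott et al. (2016). It rests on an identity for normal laws: averaging the variables with suitable weights has the same effect as multiplying the densities.

Liu (2016) corrects the averaged samples by importance weights. His Proposition 3.2 shows that an optimal consensus function is one that maps the local samples exactly to the global posterior, and that averaging does so in the Gaussian case. Its use in other cases is motivated by the Bernstein–von Mises theorem. This leaves open whether normality is really needed. Averaging might be exact for some other class of models, which could then be handled without any correction.

We show that there is no such class when the subsets are i.i.d. The core of the matter is a characterization of the normal law: the only probability densities that solve

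$$f^{*m}(mx)=\lambda f(x)^m \tag{1}$$

are Gaussian. Here $f^{*m}$ is the $m$-fold convolution and $\lambda$ is a constant.

The proof is guided by an analogy. A Laplace approximation of the convolution turns (1) into the Monge–Ampère equation $\det\nabla^2(-\log f)=\text{const}$, whose entire convex solutions are quadratic. Equation (1) has no small parameter, however, and $f$ is not known to be log-concave. We first show that $-\log f$ is within a constant of a convex function. We then prove mean value inequalities for that function and its convex conjugate. These give the Monge–Ampère equation at large scales, and they are strong enough to recover $f$ exactly.

**Related Work** Failures of CMC on particular non-Gaussian targets are well documented (Nemeth & Sherlock, 2018; de Souza et al., 2022; Vyner et al., 2022). Many alternatives have been proposed, based on density estimation, optimized aggregation, coalescing diffusions or regression (Neiswanger et al., 2014; Rabinovich et al., 2015; Dai et al., 2023; Carlotti et al., 2026). We are not aware of an earlier proof that normality is necessary, even for $d=1$ and $m=2$.

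Classical characterizations of the normal law assume that linear statistics are independent or identically distributed (Kagan et al., 1973). They lead to algebraic equations for characteristic functions, whereas the Fourier transform of (1) is another equation of the same type. For $m=2$, Benoist (2024) studies the complex solutions of (1) on finite cyclic groups.

Our proof uses the theorem of Jörgens (1954), Calabi (1958) and Pogorelov (1972). Caffarelli & Li (2004) extended that theorem to periodic data by a large-scale analysis. Our rescaling argument follows the compactness methods of Simon (1997) and Savin (2007).

**Outline** Section 2 gives the setting and the results that we quote. Section 3 states and proves the main theorems. Section 4 presents the two examples, and Section 5 concludes. One estimate is proved in the Appendix.

## 2 BACKGROUND AND EXISTING METHODS

Let $x\in\mathbb R^d$ be a parameter with prior $p(x)$, and let the data consist of subsets $D^1,\dots,D^m$, where $m\ge2$. The local and global posteriors are

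$$f_k(x)\propto p(D^k|x)\,p(x)^{1/m},\qquad \pi(x)\propto\prod_k f_k(x).$$

We assume that each $f_k$ is a probability density.

**Existing Methods** CMC draws independent $x^k\sim f_k$ and returns

$$\bar x=\sum_k W_kx^k,\qquad W_k=\Big(\sum_j A_j\Big)^{-1}A_k,$$

where $A_k$ is a positive definite matrix computed from $D^k$. The standard choice is the inverse covariance of $f_k$. We write

$$\mathrm{Err}=\mathrm{TV}(\mathrm{law}(\bar x),\pi),\qquad \mathrm{gap}(f)=\inf_{\mu,\ \Sigma\succ0}\mathrm{TV}\big(f,\mathcal N(\mu,\Sigma)\big).$$

We set $\mathrm{Err}=1$ if the product cannot be normalized.

**Notation** Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $m$. The ball of radius $r$ about the origin is $B_r$, and $|E|$ is the volume of $E$. We let $\gamma$ be the standard Gaussian density, and put

$$Q(x)=\tfrac12|x|^2,\qquad \sigma=1-\tfrac1m,\qquad P_sF(x)=\mathbb E F(x+\sqrt s\,\xi),\quad \xi\sim\gamma.$$

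The convex conjugate of $F$ is $F^*$. A matrix is *unimodular* if its determinant is one.

**Quoted Results** We use the following published results.

**(T1) Sharp reverse Young inequality** (Brascamp & Lieb, 1976). Let $s>1$ and $1/r=1+m(s-1)$. For every measurable $f\ge0$ and every Gaussian density $g$,
$$\|f^{*m}\|_r\ \ge\ \frac{\|g^{*m}\|_r}{\|g\|_{1/s}^m}\,\|f\|_{1/s}^m.$$
This is the two-function inequality applied $m-1$ times. Identical Gaussians give equality at each step.

**(T2) Reverse hypercontractivity** (Borell, 1982), with exponents $0$ and $b\in(0,1)$. For $F>0$, whenever the left side is defined,
$$P_{1-b}(\log P_bF)\ge b^{-1}\log P_1(F^b).$$

**(T3) Monge–Ampère measures** (Figalli, 2017). For convex $F$, let $\mu_F(E)=|\partial F(E)|$. This measure is weakly continuous under locally uniform convergence of $F$. Its absolutely continuous part has density $\det\nabla^2F$, where the Hessian exists almost everywhere. If $F=1$ on the boundary of a bounded convex domain $S$, Aleksandrov's estimate gives, for $x\in S$,
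$$(1-F(x))^d\le C\operatorname{diam}(S)^{d-1}\operatorname{dist}(x,\partial S)\,\mu_F(S).$$

**(T4) Jörgens–Calabi–Pogorelov theorem**, for Aleksandrov solutions (Figalli, 2017, Chapter 4). If $F:\mathbb R^d\to\mathbb R$ is convex and $\mu_F$ is Lebesgue measure, then $F$ is a quadratic polynomial.

## 3 CHARACTERIZING EXACT CONSENSUS

**Theorem 3.1.** *Let $d\ge1$ and $m\ge2$, and let $x^1,\dots,x^m$ be independent draws from a probability density $f$ on $\mathbb R^d$. Their mean has density proportional to $f^m$ if and only if $f$ is Gaussian.*

Local posteriors are rarely identical. Nevertheless, i.i.d. local posteriors come arbitrarily close to one another with positive probability, and this suffices for the statistical conclusion. We give densities the $L^1$ topology, so that the pairs $(f,A)$ with $A\succ0$ form a Polish space.

**Theorem 3.2.** *Fix $d$ and $m$.*

*(i). Assume the pairs $(f_k,A_k)$ are i.i.d. If $\mathrm{Err}=0$ almost surely, then $f_1$ is almost surely Gaussian. The converse holds for inverse covariance weights.*

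*(ii). Consider a sequence of such problems in which the laws of $(f_1,A_1)$ are tight. If $\mathrm{Err}\to0$ in probability, then $\mathrm{gap}(f_1)\to0$ in probability.*

Both $\mathrm{Err}$ and $\mathrm{gap}$ are invariant under a common affine change of parameter, with the $A_k$ transformed as precision matrices. Part (ii) therefore applies whenever the suitably rescaled pairs converge in distribution. In that setting, the conclusion of the Bernstein–von Mises theorem is necessary for CMC to be asymptotically exact.

*Proof of Theorem 3.2, given Theorem 3.1.* Suppose that deterministic pairs $(f_k^n,A_k^n)$ converge to the same $(f,A)$ for all $k$, and that $\mathrm{Err}\to0$. Then $W_k^n\to I/m$. The density of $\bar x$ converges in $L^1$ to the density $\bar f$ of the mean of $m$ draws from $f$. Hence so does $\pi_n=\prod_kf_k^n/Z_n$.

Along a subsequence, $\pi_n\to\bar f$ and $Z_n\pi_n\to f^m$ almost everywhere. Evaluating at a point where $\bar f>0$ shows that $Z_n$ has a finite limit $Z$. Thus $f^m=Z\bar f$, and $f$ is Gaussian by Theorem 3.1.

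Consequently, each pair $(f,A)$ with $f$ non-Gaussian has a neighborhood $U$ such that $\mathrm{Err}$ is bounded away from zero on $U^m$. Given a compact set $K$ of pairs and $\epsilon>0$, cover the compact set $K_\epsilon=K\cap\{\mathrm{gap}\ge\epsilon\}$ by $J$ such neighborhoods. By independence, there is $\delta>0$ such that
$$\Pr(\mathrm{Err}\ge\delta)\ge\big(\Pr\{(f_1,A_1)\in K_\epsilon\}/J\big)^m,$$
where $\delta$ and $J$ do not depend on the law of the pair. This proves (ii). It also proves (i), because a single law is tight and the Gaussian densities form a closed set. The converse in (i) is the identity behind CMC. □

### 3.1 EXPONENTIAL TILTS

We now prove Theorem 3.1. Call a probability density $f$ *exact* if $Z=\int f^m$ is finite and

$$m^df^{*m}(mx)=f(x)^m/Z. \tag{2}$$

Gaussians are exact, and invertible affine maps preserve exactness. An exact $f$ lies in $L^2$, so $f^{*m}$ is continuous and vanishes at infinity. We use the version of $f$ for which (2) holds everywhere. It has the same two properties. With $M=\sup f$, the bounds $f^m\le M^{m-1}f$ and $f^{*m}\le M$ give

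$$Z\le M^{m-1}\le m^dZ. \tag{3}$$

**Proposition 3.3.** *An exact density $f$ satisfies $\int e^{a|x|}f<\infty$ for some $a>0$. If its mean is $\mu$ and its covariance is $\Sigma$, then*
$$c\le f(\mu)\sqrt{\det\Sigma}\le M\sqrt{\det\Sigma}\le C.$$

*Proof.* See the Appendix. □

From now on, fix an exact $f$. After an affine change of variables, its mean is zero and $Z=Z_\gamma:=\int\gamma^m$. Define
$$\Lambda(\theta)=\log\int e^{\theta\cdot x}f(x)\,dx,\qquad f_\theta(x)=f(x)e^{\theta\cdot x-\Lambda(\theta)}.$$
A *rescaling at level* $t>0$ of a function $H$ is a function $H(\sqrt t\,Ax)/t$ with $A$ unimodular. The conjugate of a rescaling of $\Lambda$ is a rescaling of $\Lambda^*$ at the same level.

**Lemma 3.4.** *The functions $\Lambda$ and $\Lambda^*$ are finite and smooth on $\mathbb R^d$, with minimum value zero at the origin. Their Hessian determinants lie in $[c,C]$, and*
$$|\log f+\Lambda^*|\le C. \tag{4}$$
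*At every level, $\Lambda$ has a rescaling $F$ with $B_c\subset\{F<1\}\subset B_C$. Moreover, there is $N=N(d,m)\ge2$ such that every rescaling with $B_a\subset\{F<1\}\subset B_{1/a}$ satisfies*
$$0\le F(x),\,F^*(x)\le C_a(1+|x|)^N. \tag{5}$$

*Proof.* Let $\Theta=\{\Lambda<\infty\}$. Multiplying (2) by $e^{m\theta\cdot x-m\Lambda(\theta)}$ shows that $f_\theta$ is exact, with the same $Z$, for each $\theta\in\Theta$. By Proposition 3.3, $\Theta$ is open. Hence $\nabla\Lambda$ is a diffeomorphism from $\Theta$ onto the interior $\Omega$ of the convex hull of the support of $f$ (Barndorff-Nielsen, 1978, Chapter 9).

The density $f_\theta$ has mean $\nabla\Lambda(\theta)$ and covariance $\nabla^2\Lambda(\theta)$. By (3), its supremum lies in $[c,C]$. Proposition 3.3 therefore gives the determinant bounds on $\Theta$, and by inversion on $\Omega$. It also gives $c\le f_\theta(\nabla\Lambda(\theta))\le C$, which is (4) on $\Omega$.

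Let $H$ be either $\Lambda$ on $\Theta$ or $\Lambda^*$ on $\Omega$. Its closed sublevel sets are compact subsets of its domain. For $\Lambda$, this follows from lower semicontinuity and uniqueness of the minimizer. For $\Lambda^*$, it follows from (4), because $\{f\ge a\}$ is a compact subset of $\Omega$ for each $a>0$.

Fix $t$. By John's lemma, $H$ has a rescaling $F$ at level $t$ for which $S=\{F<1\}$ lies between concentric balls of radii $\rho$ and $d\rho$. Since $\min F=0$ and $c\le\det\nabla^2F\le C$, comparison with paraboloids gives $c\le\rho\le C$. By (T3), the set $\{F\le1/2\}$ is at distance at least $c$ from $\partial S$. Thus $B_c\subset S\subset B_C$, and
$$(1+c)\{H<t/2\}\subset\{H<t\}.$$
Iterating this inclusion shows that the domain of $H$ is $\mathbb R^d$. It also gives the bound $C_a(1+|x|)^N$ for any rescaling that is less than one on $B_a$.

Finally, if $\{F<1\}\subset B_{1/a}$, convexity gives $F(x)\ge a|x|$ outside $B_{1/a}$. Hence $F^*<1$ on $B_{a/2}$, which proves the bound for $F^*$. □

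### 3.2 TWO MEAN VALUE INEQUALITIES

Let $(T_1,\dots,T_m)$ be the deviations of $m$ independent standard Gaussian vectors from their mean. They are independent of that mean, and $T_k\sim\mathcal N(0,\sigma I)$. Therefore

$$m^d\big[(\gamma u_1)*\cdots*(\gamma u_m)\big](mx)=\frac{\gamma(x)^m}{Z_\gamma}\,\mathbb E\prod_k u_k(x+T_k). \tag{6}$$

With $u=f/\gamma$, equation (2) becomes

$$u(x)^m=\mathbb E\prod_k u(x+T_k). \tag{7}$$

**Lemma 3.5.** *Let $F$ be a rescaling of $\Lambda$ at level $t$. For every $s>0$,*
$$F\le P_sF-\frac{sd}{2}+\frac Ct,\qquad F^*\le P_sF^*-\frac{sd}{2}+\frac Ct. \tag{8}$$

*Proof.* Unimodular linear maps preserve our assumptions on $f$. By scaling, it is enough to treat $F=\Lambda$ and $t=1$. The functions $\Lambda$, $\Lambda^*$ and $\log u$ have polynomial growth by Lemma 3.4.

Jensen's inequality in (7) gives
$$\log u\ge P_\sigma\log u. \tag{9}$$
Iterating this, using $P_sQ=Q+sd/2$, and then applying (4), we obtain $\Lambda^*\le P_s\Lambda^*-sd/2+C$ for all $s\in\sigma\mathbb N$.

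For the other inequality, put $\psi=\Lambda-Q$. Then $f_\theta(x)=\gamma(x-\theta)u(x)e^{-\psi(\theta)}$. The identities $\int f_\theta=1$ and $\int f_\theta^m=Z_\gamma$ give two formulas for $\psi$:
$$\psi=\log P_1u=\frac1m\log P_{1/m}(u^m).$$
Applying (T2) to $u^m$ with $b=1/m$ yields
$$P_\sigma\psi=\frac1mP_\sigma\log P_{1/m}(u^m)\ge\log P_1u=\psi.$$
Hence $\Lambda\le P_s\Lambda-sd/2$ for $s\in\sigma\mathbb N$.

For convex $H$, the function $P_sH$ increases with $s$. Rounding $s$ down to a multiple of $\sigma$ therefore extends both inequalities to all $s$, at an additive cost of at most $d/2$. □

### 3.3 BEHAVIOR AT LARGE SCALES

Let $\mathcal Q$ be the set of convex quadratic polynomials with unimodular Hessian. It is closed and is invariant under rescaling. Define the finite, nondecreasing function
$$e(t)=\inf_{q\in\mathcal Q}\ \sup_{\{\Lambda<t\}}|\Lambda-q|.$$

**Lemma 3.6.** *We have $e(t)/t\to0$ as $t\to\infty$.*

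*Proof.* Let $t_j\to\infty$, and take rescalings $F_j$ at these levels with $B_c\subset\{F_j<1\}\subset B_C$. By (5), along a subsequence $F_j$ and $F_j^*$ converge locally uniformly to a conjugate pair $F,F^*$. By (T3), $\mu_F$ and $\mu_{F^*}$ have bounded densities.

Each $F_j\circ A$ with $A$ unimodular is also a rescaling. Passing to the limit in (8), with (5) providing domination, gives
$$F(x)\le\mathbb EF(x+\sqrt s\,A\xi)-sd/2.$$
At a point of second-order differentiability, let $s\to0$ to get $\operatorname{tr}(A^\top\nabla^2F\,A)\ge d$. The infimum of the left side over $A$ is $d(\det\nabla^2F)^{1/d}$. Thus $\mu_F$ dominates Lebesgue measure. The same holds for $\mu_{F^*}$.

Let $E$ be compact, and let $E_0$ be the null set where $F^*$ is not differentiable. Then
$$E\subset\partial F^*(\partial F(E))\subset E\cup\partial F^*(E_0).$$
The set $\partial F^*(E_0)$ is null, because $\mu_{F^*}$ is absolutely continuous. Therefore
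$$|E|=|\partial F^*(\partial F(E))|\ge|\partial F(E)|\ge|E|.$$
So $\mu_F$ is Lebesgue measure, and $F\in\mathcal Q$ by (T4). Along the subsequence, $e(t_j)/t_j\le\sup_{B_C}|F_j-F|\to0$. The original sequence was arbitrary, so the lemma follows. □

The next lemma improves $o(t)$ to $O(1)$. To first order, a perturbation of $Q$ changes sign under conjugation. The two inequalities in (8) then control it from opposite sides.

**Lemma 3.7.** *The function $e$ is bounded.*

*Proof.* Suppose that $e(t)\to\infty$. By Lemma 3.6, we can choose $t_j\ge j$ such that
$$e(t)\,t^{-5/4}\le2e(t_j)\,t_j^{-5/4}\qquad\text{for all }t\ge t_j. \tag{10}$$
Put $\epsilon_j=e(t_j)/t_j$. Then $\epsilon_j\to0$ and $\epsilon_jt_j\to\infty$. Throughout the proof, $j$ is large and constants do not depend on $j$.

*Step 1: normalization.* Choose a rescaling $F_j$ at level $t_j$ and an affine function $\ell_j$ such that
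$$|F_j-Q-\ell_j|\le2\epsilon_j\quad\text{on }\{F_j\le1\}.$$
Write $Q+\ell_j=Q(\cdot-z_j)+b_j$. This function is at most $2\epsilon_j$ on the segment from $0$ to $z_j$, so the segment cannot leave $\{F_j<1\}$. Evaluating at its endpoints gives $b_j\ge-2\epsilon_j$ and $Q(z_j)+b_j\le2\epsilon_j$. Hence the coefficients of $\ell_j$ tend to zero. It follows that $B_1\subset\{F_j<1\}\subset B_2$, so (5) applies.

Define $\psi_j$ and $\chi_j$ by
$$F_j-\ell_j=Q+\epsilon_j\psi_j,\qquad (F_j-\ell_j)^*=Q+\epsilon_j\chi_j.$$
Then
$$\chi_j(y)=\sup_x\Big\{-\psi_j(x)-\frac{|x-y|^2}{2\epsilon_j}\Big\}\ge-\psi_j(y). \tag{11}$$
The inequalities (8) are unaffected by translations and by adding affine functions. With $\delta_j=C/(\epsilon_jt_j)\to0$, they give
$$\psi_j\le P_s\psi_j+\delta_j,\qquad \chi_j\le P_s\chi_j+\delta_j. \tag{12}$$

*Step 2: growth.* By (10), there are $q_k\in\mathcal Q$, with $q_0=Q+\ell_j$, such that $|F_j-q_k|\le4\epsilon_j2^{5k/2}$ on $\{F_j<4^k\}$. We claim that, for a suitable constant $C_1$ and all $k$ with $C_1\epsilon_j2^{k/2}\le1/8$,
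$$B_{2^k}\subset\{F_j<4^k\}\quad\text{and}\quad|\psi_j|\le C_12^{5k/2}\text{ on }B_{2^k}.$$

Assume the inclusion for all $i<k$. The quadratic $q_{i+1}-q_i$ is bounded by $C\epsilon_j2^{5i/2}$ on $B_{2^i}$, and hence by $C\epsilon_j2^{5i/2}4^{k-i}$ on $B_{2^k}$. Summing over $i$ proves the bound for $\psi_j$ on $B_{2^k}\cap\{F_j<4^k\}$, with $C_1$ independent of $k$. On that set we then have $F_j\le\frac34\,4^k$. Since the ball is connected, the set is all of $B_{2^k}$. This proves the claim, and so
$$|\psi_j(x)|\le C(1+|x|)^{5/2}\qquad\text{for }|x|\le c\epsilon_j^{-2}. \tag{13}$$

Now let $|y|\le\epsilon_j^{-1/5}$. On the unit ball about $y$, we have $|\psi_j|\le b:=C(1+|y|)^{5/2}$, and $\epsilon_jb\to0$ uniformly in $y$. The function maximized in (11) is concave. It is at least $-b$ at $y$, and is less than $-b$ when $|x-y|=3\sqrt{\epsilon_jb}$. Its maximum is therefore attained within that distance of $y$, and $|\chi_j(y)|\le b$.

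For $|y|>\epsilon_j^{-1/5}$, use (5) and $1/\epsilon_j<|y|^5$. Altogether,
$$|\psi_j(y)|+|\chi_j(y)|\le C(1+|y|)^{N+5}\qquad\text{on }\mathbb R^d. \tag{14}$$

*Step 3: convergence in $L^1_{\rm loc}$.* Pass to a subsequence along which $\psi_j$ converges weak-star on every ball to a function $\psi$. By (13), $|\psi|\le C(1+|x|)^{5/2}$. By (14), $P_s\psi_j\to P_s\psi$ locally uniformly for each $s>0$. For any ball $B$, inequality (12) gives
$$\limsup_j\int_B(\psi_j-\psi)_+\le\int_B|P_s\psi-\psi|.$$
The right side tends to zero as $s\to0$. Since also $\int_B(\psi_j-\psi)\to0$, we have $\psi_j\to\psi$ in $L^1(B)$.

We next show that $\chi_j\to-\psi$ in $L^1(B)$. Here constants may depend on $B$. By Step 2, there is $R$ such that for $y\in B$,
$$0\le\psi_j(y)+\chi_j(y)\le\omega_j(y):=\sup_{z\in B_R}|\psi_j(y+\sqrt{\epsilon_j}\,z)-\psi_j(y)|.$$
The function $z\mapsto\psi_j(y+\sqrt{\epsilon_j}\,z)+Q(z)$ is convex and uniformly bounded on $B_{2R}$. It is therefore uniformly Lipschitz on $B_R$, which implies
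$$\omega_j(y)^{d+1}\le C\int_{B_R}|\psi_j(y+\sqrt{\epsilon_j}\,z)-\psi_j(y)|\,dz.$$
The integral of the right side over $y\in B$ tends to zero, by the convergence of $\psi_j$ and the continuity of translations in $L^1$. Hence $\chi_j\to-\psi$ in $L^1(B)$.

*Step 4: the contradiction.* By Step 3 and (14), $P_s\chi_j\to-P_s\psi$ locally uniformly. Combining (11) and (12) gives
$$-P_s\chi_j-\delta_j\le\psi_j\le P_s\psi_j+\delta_j.$$
Thus $\psi_j\to P_s\psi$ locally uniformly, for every $s>0$. So $\psi=P_s\psi$ for all $s$, and $\psi$ is harmonic. Its growth bound makes it a polynomial of degree at most two.

Since $\operatorname{tr}\nabla^2\psi=0$, the polynomial $Q+\ell_j+\epsilon_j\psi$ has Hessian determinant $1+O(\epsilon_j^2)$. Multiplying it by a scalar $1+O(\epsilon_j^2)$ gives a member of $\mathcal Q$. That member is within $o(\epsilon_j)$ of $F_j$ on $B_2\supset\{F_j<1\}$, which contradicts the definition of $\epsilon_j$. □

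*Proof of Theorem 3.1.* By Lemma 3.7, there are $q_t\in\mathcal Q$ whose errors on $\{\Lambda<t\}$ are bounded uniformly in $t\ge1$. They are uniformly bounded on $\{\Lambda<1\}$, so a subsequence with $t\to\infty$ converges to some $q\in\mathcal Q$. Then $\Lambda-q$ is bounded on $\mathbb R^d$. Hence $\Lambda^*-q^*$ is bounded, and by (4) so is $\log f+q^*$.

After a volume-preserving affine change of variables, $u=f/\gamma$ is therefore bounded above and away from zero, and it still satisfies (7). By (9) and the arithmetic–geometric mean inequality in (7), both $v=-\log u$ and $v=u^m$ satisfy $v\le P_\sigma v$.

For any such bounded $v$, the functions $P_{k\sigma}v$ increase with $k$, and their gradients tend to zero uniformly. Their limit is a constant lying between $v$ and $\sup v$, so it equals $\sup v$. Thus $v(\sqrt{k\sigma}\,\xi)\to\sup v$ in probability.

The two choices of $v$ show that $u(\sqrt{k\sigma}\,\xi)$ converges in probability both to $\inf u$ and to $\sup u$. So $u$ is constant and $f$ is Gaussian. □

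### 3.4 FURTHER DISCUSSIONS

**Importance Weights.** In the scheme of Liu (2016), the weight $w$ is the density, relative to $\prod_kf_k(x^k)$, of an auxiliary law under which $\bar x\sim\pi$. Hence
$$\operatorname{var}(w)\ge(\mathbb E|w-1|)^2\ge4\,\mathrm{Err}^2.$$
Under the assumptions of Theorem 3.2, no auxiliary law can make the weight variance vanish almost surely, or tend to zero in probability, unless the local posteriors are Gaussian, or asymptotically so. This is a converse to the Gaussian case of his Proposition 3.2.

**Log-Concave Posteriors.** For every $d$, $m$ and $\epsilon>0$, there is $\delta>0$ with the following property. If all local posteriors equal one log-concave density $f$, the weights are equal, and $\mathrm{Err}\le\delta$, then $\mathrm{gap}(f)\le\epsilon$.

To see this, use affine invariance to give $f$ mean zero and identity covariance. Such densities form a relatively compact subset of $L^1$. Indeed, they are tight and uniformly bounded, and weak convergence of log-concave densities to a density implies $L^1$ convergence (Cule & Samworth, 2010). Theorem 3.2(ii) now applies to any sequence of counterexamples.

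## 4 EXAMPLES

### 4.1 AN EXACT PAIR OF DIFFERENT POSTERIORS

Exactness on one particular dataset does not imply normality, even with the standard weights.

**Proposition 4.1.** *For $d=1$ and $m=2$, there are non-Gaussian densities $f_1,f_2$ for which CMC with inverse variance weights is exact.*

*Proof.* Let $\mathcal U$ be the set of positive continuous functions of period one and mean one. For $u\in\mathcal U$ and $T\sim\mathcal N(0,1/2)$, define
$$K_uv(x)=\mathbb E[u(x+T)v(x-T)]/u(x).$$
This operator on $C(\mathbb R/\mathbb Z)$ has a strictly positive continuous kernel. By the theorem of Krein & Rutman (1948), it has exactly one eigenfunction $u^\dagger\in\mathcal U$, and the eigenvalue $\lambda$ is simple and isolated. Hence $u^\dagger$ depends continuously on $u$.

The equation
$$\mathbb E[u(x+T)u^\dagger(x-T)]=\lambda u(x)u^\dagger(x)$$
is symmetric, so $u^{\dagger\dagger}=u$. By (6), it says that equal-weight averaging is exact for $f_1\propto\gamma u$ and $f_2\propto\gamma u^\dagger$.

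Since $1^\dagger=1$, the map $u\mapsto u^\dagger$ preserves the connected set $\mathcal U\setminus\{1\}$. It reverses the sign of the continuous function $\operatorname{var}(f_1)-\operatorname{var}(f_2)$, which must therefore vanish at some $u\ne1$. For this $u$, the inverse variance weights are equal. Neither density is Gaussian, because $u$ and $u^\dagger$ are periodic and nonconstant. □

### 4.2 ACCURACY TO EVERY ORDER

The next example shows that, for $d\ge2$, no finite-order expansion about the Gaussian detects Theorem 3.1.

**Proposition 4.2.** *Fix $d\ge2$, $m\ge2$ and an integer $K\ge1$. For small $\eta>0$, there are densities $f_\eta$ with $\mathrm{gap}(f_\eta)\ge c\eta$ such that averaging $m$ draws from $f_\eta$ has $\mathrm{Err}=O(\eta^{K+1})$. The constants may depend on $K$.*

*Proof.* Let $u=1+\sum_{k=1}^K\eta^ku_k$, where the $u_k$ are polynomials and $u_1=x_1^3-3x_1x_2^2$. In
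$$\mathbb E\prod_i u(x+T_i)-u(x)^m,$$
the coefficient of $\eta^k$ is $m(P_\sigma-I)u_k$ plus a polynomial determined by $u_1,\dots,u_{k-1}$. It vanishes for $k=1$, because $u_1$ is harmonic. On polynomials, $P_\sigma-I$ is the Laplacian composed with an invertible operator, so it is surjective. We can therefore choose $u_2,\dots,u_K$ to cancel the remaining coefficients up to order $K$.

Take $f_\eta\propto\gamma\max(u,0)$. Since $u>0$ for $|x|\le\eta^{-c}$, the truncation changes $\gamma u$ by less than any power of $\eta$, in both $L^1$ and $L^m$. Equation (6) gives $\mathrm{Err}=O(\eta^{K+1})$.

In $L^1$, we have $f_\eta=\gamma(1+\eta u_1)+O(\eta^2)$. A Gaussian within $O(\eta)$ of $\gamma$ equals $\gamma(1+q)+O(\eta^2)$ for a polynomial $q$ of degree at most two. The function $\gamma u_1$ has positive distance from the finite-dimensional space of all such $\gamma q$. Hence $\mathrm{gap}(f_\eta)\ge c\eta$. □

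## 5 CONCLUSION

We have shown that the Gaussians are the only densities for which averaging i.i.d. draws agrees with multiplying densities. For i.i.d. subsets, normality of the local posteriors is therefore necessary for consensus Monte Carlo to be almost surely exact. Under tightness, it is also necessary asymptotically. These results concern linear consensus functions with $d$ and $m$ fixed. They do not cover subsets of unequal sizes or a growing number of subsets, and they give no explicit stability rate.

## APPENDIX

*Proof of Proposition 3.3.* Let $X\sim f$, and let $\bar f=f^m/Z$ be the density of the mean of $m$ draws. The main task is to exclude densities that are concentrated on a thin set, such as a neighborhood of a lattice. We compare an upper bound on the volume of level sets with a pointwise lower bound obtained by repeated averaging.

*Step 1: moments.* Fix a unit vector $v$ and a median $a$ of $v\cdot X$. Let $H_t=\{x:v\cdot x>a+t\}$ and $G(t)=\Pr(X\in H_t)$. If a mean lies in $H_t$, so does one of its terms. Thus $f^{*m}(mx)\le mMG(t)$ for $x\in H_t$. By (2) and (3),
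$$(f/M)^m\le CG(t)\ \text{ on }H_t,\qquad \bar f\le m^d(f/M)^{m-1}f.$$
Therefore $\int_{H_t}\bar f\le CG(t)^{3/2}$.

The mean lies in $H_t$ whenever the first draw lies in $H_{mt}$ and the others satisfy $v\cdot x\ge a$. This event has probability at least $2^{1-m}G(mt)$, so
$$G(mt)\le CG(t)^{3/2}.$$
Once $G$ falls below a small constant, it decays faster than every power. Hence all moments are finite.

The proposition is affine invariant, so we now assume that $f$ has mean zero and identity covariance. Chebyshev's inequality starts the iteration above at some $t\le C$, which gives $\mathbb E|X|^3\le C$. It also gives $M\ge c$.

*Step 2: level sets.* Let $g$ be a Gaussian density with $\int g^m=Z$. By (3), $\sup g$ is comparable to $M$. For $r$ and $s$ as in (T1), we have $1/(mr)=s-\sigma$. Substituting (2) for both $f$ and $g$ in (T1) gives
$$\frac{\|f\|_{1/s}}{\|g\|_{1/s}}\le\frac{\|f\|_{1/(s-\sigma)}}{\|g\|_{1/(s-\sigma)}}.$$
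The ratio equals one at $s=1$. For $s\in1+\sigma\mathbb N$, it follows that
$$\int f^{1/s}\le\int g^{1/s}\le CM^{1/s-1}s^{d/2}.$$
Put $V=\log(M/f)\in[0,\infty]$. Markov's inequality gives
$$|\{V\le s\}|\le Cs^{d/2}/M\qquad\text{for all }s\ge1. \tag{15}$$

*Step 3: repeated averaging.* The vectors $\mathbb E[X\zeta(X)]$ with $|\zeta|\le1/4$ form a convex set. Its support function in direction $v$ is
$$\tfrac14\mathbb E|v\cdot X|\ge\frac1{4\,\mathbb E|v\cdot X|^3}\ge c,$$
so it contains a ball $B_{c_0}$ with $c_0=c_0(d,m)$. Fix $x\in B_{c_0}$ and a corresponding $\zeta$. The density $\nu_0=f\,(1+\zeta-\mathbb E\zeta(X))$ has mean $x$ and lies between $f/2$ and $2f$. Its covariance lies between $I/2$ and $2I$, and its third moments are at most $C$.

Let $\nu_k$ be the density of the mean of $m^k$ draws from $\nu_0$. Write $h_k=-\int\nu_k\log\nu_k$ and $E_k=\int V\nu_k$. The bound $\nu_k\le2Mm^{kd}$ and the covariance bound give
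$$-\log(2Mm^{kd})\le h_k\le C.$$
Applying the data processing inequality to the averaging map gives $\mathrm{KL}(\nu_{k+1}\|\bar f)\le m\,\mathrm{KL}(\nu_k\|f)$. By (3), this implies
$$mE_{k+1}-h_{k+1}-\log(m^dM)\le m(E_k-h_k-\log M).$$
With $L=\log(2+M)$, we obtain $E_{k+1}\le E_k+C(k+L)$. Also $E_0\le CL$, because $\mathrm{KL}(\nu_0\|f)\le\log2$. Therefore
$$E_k\le C(k+1)(k+L). \tag{16}$$

*Step 4: a local limit bound.* We use the standard Fourier argument, tracking the dependence on $M$; compare Bobkov & Götze (2025). Let $\varphi$ be the characteristic function of $\nu_0$, centered at its mean. The moment bounds give a uniform second-order expansion of $\varphi$ with cubic remainder. In particular, $|\varphi(\omega)|\le e^{-|\omega|^2/8}$ on some ball $B_{c_1}$.

For $|\omega|\ge c_1$ and any phase $a$, the part of $B_C$ where $\omega\cdot y-a$ is within $\eta$ of $2\pi\mathbb Z$ has volume $O(\eta)$. The density $\nu_0$ puts at least half its mass in $B_C$ and is at most $2M$. Taking $\eta=c/M$ thus gives $1-|\varphi(\omega)|\ge c/M^2$. By Plancherel's theorem, $\int|\varphi|^2\le CM$.

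Let $n=m^k$. By Fourier inversion, the density of $\sqrt n$ times the centered mean differs uniformly from the Gaussian with the same covariance by at most
$$Cn^{-1/2}+Cn^{d/2}Me^{-c(n-2)/M^2}.$$
Choose the least $k$ with $n\ge C_2(2+M)^3$, where $C_2$ is a sufficiently large constant. Then $k\le CL$, and $\nu_k\ge cn^{d/2}$ on $x+B_\rho$, where $\rho=n^{-1/2}$. Since $V\ge0$, (16) shows that the average of $V$ over this ball is at most $CL^2$.

*Step 5: the pointwise bounds.* Let $y_1,\dots,y_{m-1}$ be independent and uniform on $B_{\rho/m}$, and put $y_m=-\sum_{i<m}y_i$. Each $y_i$ lies in $B_\rho$ and has density at most $m^d/|B_\rho|$. Hence $\mathbb EV(x+y_i)\le CL^2$. Restricting the convolution in (2) to these points and using Jensen's inequality gives
$$f(x)^m\ge Zm^d\,|B_{\rho/m}|^{m-1}M^me^{-CL^2}.$$
Since $Z\ge c$ and $\log(1/\rho)\le CL$, we conclude that $V\le CL^2$ throughout $B_{c_0}$. Now (15) gives
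$$|B_{c_0}|\le C\log^d(2+M)/M.$$
Thus $M\le C$, and consequently $f\ge c$ on $B_{c_0}$. This proves the displayed bounds of the proposition.

*Step 6: an exponential moment.* Put $\rho_0=c_0/(2m+2)$ and $b(x)=\int_{x+B_{\rho_0}}f$. By Step 5, $f^{*(m-1)}\ge c$ on $B_{c_0/2}$. For any $x$ and any $y\in x+B_{\rho_0}$, equation (2) therefore gives $f(y)^m\ge c\,b(mx)$. Taking $m$-th roots and integrating over $y$ yields $b(mx)\le Cb(x)^m$. Equivalently, for a suitable $C_3$,
$$C_3b(mx)\le(C_3b(x))^m.$$
Since $C_3b\le e^{-1}$ outside some ball, iteration gives $b(x)\le Ce^{-c|x|}$. Hence $f$ has a finite exponential moment. □
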